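# Data Collection Prioritization: A Short Proof of Covering, Exactness, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khalfin's data collection prioritization (DCP) selects costly questions so that little uncertainty about a quantity survives the worst answers. Its main result says that a target width is a set covering condition, that row generation with minimum-cardinality rows is exact, and that, unless P = NP, the best width at a given budget cannot be approximated in polynomial time within any factor. We give a short, self-contained proof for static designs under the vacuous credal set, with one quantity or with several under a monotone norm. Exactness follows from one elimination argument, which uses only the fact that more questions never increase the width and which handles every budget and every target in a single run. Hardness follows in one paragraph from satisfiability. The only outside result in the main proof is Cook's theorem.

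## 1 Introduction

A water utility wants to know how much its network leaks, and it has twenty sites where it could install a meter. Its best plan so far determines the leak to within ten units. An engineer now shows that metering every site except the third and the seventh would still leave ten units open. Using fewer of those eighteen meters cannot help, so every better plan meters site 3 or site 7. The utility records this requirement, tries the cheapest plan that meets all its requirements, and repeats.

Eventually no plan remains. Nothing has been lost on the way, because a plan is discarded only after the utility has tried one that is no more expensive and no worse. This paper builds a proof of the main result of Khalfin [8] around that observation.

### 1.1 From monotonicity to exactness

The route described in [8] starts from a pair identity, which writes the width of a design as an optimum over two indistinguishable worlds. It derives covering constraints for a fixed target and then generates them as needed. The identity is stated separately for one quantity, for the ℓ∞ objective, and for the ℓ₁ objective.

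We prove exactness first, for any nonincreasing set function. This proof does not mention worlds, norms, or a target. Pairs enter afterwards, to identify the rows and to compute them.

The version of [8] available to us ends with its Section 2. We therefore take its main theorem to be the three claims announced in its abstract, read with the definitions of that section. Our comparison is with the argument given and outlined there, and not with the text of its Section 3.

### 1.2 Contributions

Each part of the proof has close predecessors.

- *Covering.* Separating pairs is the idea behind test cover [11], and the width of a design is the diameter of information [13]. Our covering step is the observation behind Lemma 4 of [8]. We prove it again, once for all norms, and claim no novelty for it.
- *Row generation.* Alternating a cheapest cover with a new row is the implicit hitting set method [10]. Hitting sets [2] and monotone oracles [3] have both been used to enumerate Pareto fronts. The closest exactness proof is that of Paradiso et al. [7], who derive logic-based Benders cuts from monotonicity of information.
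- *Hardness.* Distinguishing one object from all the others is a covering problem, as Goldman and Kearns observed for teaching sets [6]. Klimm and Matuschke [9] reduce set cover to the related problem of identifying sets. The encoding of a formula as a hitting set instance is folklore.

What we contribute is a shorter argument, with two simplifications.

(i) One lemma proves exactness for both the fixed-width problem and the budget problem. It needs no pair identity, no attained suprema, and no outer search over widths. In contrast to [7], it needs no value variable, no tightness property of cuts, and no converging lower bounds.

(ii) The hardness proof reads a formula directly as a DCP instance, in which the affordable designs of width zero are exactly the satisfying assignments. It does not pass through the NP-hardness of test cover or set cover.

Section 2 fixes the definitions and Section 3 proves the theorem. Section 4 gives two further hard cases, and Section 5 states the limitations.

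## 2 The problem class

### 2.1 Worlds and widths

Let Ω be any nonempty set of admissible worlds, and let f : Ω → ℝ be a quantity. The vacuous credal set on a nonempty C ⊆ Ω consists of all finitely supported distributions on C. Every such expectation of f lies between inf_C f and sup_C f, and point masses realize every value of f on C. The upper expectation minus the lower one, the *width*, is therefore

$$\Phi(C)=\sup_C f-\inf_C f .$$

Give a pair p = (ω⁺, ω⁻) the *gap* g(p) = |f(ω⁺) − f(ω⁻)|. Then

$$\Phi(C)=\sup\{g(p): \text{all worlds of } p \text{ lie in } C\}. \tag{1}$$

**Several quantities.** Let f₁, …, f_m have positive weights wᵢ; quantities of weight zero are dropped, and events are represented by their indicators. Given a norm that is monotone on nonnegative vectors, Φ(C) is the norm of the vector of weighted widths, or ∞ if one of them is infinite. Now let p be a tuple of 2m worlds, with

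$$g(p)=\Big\|\big(w_i\,|f_i(\omega_i^+)-f_i(\omega_i^-)|\big)_{i=1}^m\Big\| .$$

Equation (1) still holds. Monotonicity of the norm gives g(p) ≤ Φ(C). Choosing the m pairs separately, with differences tending to the m widths, makes g(p) tend to Φ(C). For the ℓ∞ norm a single pair is enough, with g(p) = maxᵢ wᵢ|fᵢ(ω⁺) − fᵢ(ω⁻)|, because suprema commute.

We call p a *tuple* in all these cases. For one quantity, a tuple is a pair.

### 2.2 Questions and designs

The menu 𝒜 has M questions. Question a has a cost c_a ≥ 0 and an answer h_a(ω) in each world. A *design* is a set S ⊆ 𝒜, with cost c(S) = Σ_{a∈S} c_a. It partitions Ω into *cells*, the classes of worlds that give the same answers on S. Its *residual width* W(S) is the supremum of Φ over its cells. Adding questions only splits cells, so

$$S\subseteq T\quad\Longrightarrow\quad W(S)\ge W(T). \tag{2}$$

Let 𝒴 be any family of permitted designs. There are two problems over S ∈ 𝒴.

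- The *fixed-width problem* minimizes c(S) subject to W(S) ≤ t.
- The *budget problem* minimizes W(S) subject to c(S) ≤ B.

For a tuple p, let D(p) be the set of questions on which its worlds do not all agree. We call D(p) a *row of level t* if g(p) > t. A design *meets* a set if it intersects it, and *misses* it otherwise.

### 2.3 Row generation

A *score* is a function V from subsets of 𝒜 to [0, ∞] that is nonincreasing under inclusion. By (2), both W and the indicator 𝟏{W > t} are scores.

**Algorithm.** Start with U = ∞ and no stored sets. While some design in 𝒴 meets every stored set, perform one round:

1. Propose a cheapest such design S.
2. Replace U by min{U, V(S)}.
3. Store a smallest set D ⊆ 𝒜∖S with V(𝒜∖D) ≥ U.

Step 3 is always possible, because D = 𝒜∖S satisfies the inequality.

## 3 Covering, exactness, and hardness

**Lemma 1 (Elimination).** *For any score, the algorithm stops after at most |𝒴| rounds. For every T ∈ 𝒴, some proposal S has c(S) ≤ c(T) and V(S) ≤ V(T).*

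*Proof.* Each proposal misses the set stored in its own round, so it is never proposed again, and the algorithm stops. At that point T misses some stored set. Consider the first round that stores such a set D. Up to and including this round T was available in Step 1, so every proposal so far costs at most c(T). The best of these proposals has score U ≤ V(𝒜∖D) ≤ V(T), because T ⊆ 𝒜∖D. □

The proof does not use that D is smallest, so any other set satisfying the conditions of Step 3 is equally valid.

**Theorem 2 (Main theorem).** *Consider static DCP under the vacuous credal set, with one quantity or with several under a monotone norm.*

*(a) Covering. For every real t, a design S has W(S) ≤ t if and only if it meets every row of level t. The fixed-width problem is thus the weighted set covering problem*

$$\min\{c(S): S\in\mathcal Y,\ \ |S\cap D(p)|\ge 1 \text{ whenever } g(p)>t\},$$

*which has at most 2^M distinct rows.*

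*(b) Exactness. The algorithm stops after at most 2^M rounds. With V = W, its proposals include an optimal design for every feasible budget B and for every feasible target t. With V = 𝟏{W > t}, they include an optimal design for the target t if that target is feasible.*

*(c) Minimum-cardinality rows. With either score, each stored set is a smallest row of some level s that the current proposal misses. With V = W, one can take any real s below U and above all values of W that are below U. With V = 𝟏{W > t}, one can take s = t until the target is met.*

*(d) Computation. Suppose that Ω is mixed-integer linear, that the quantities and answers are linear with known bounds on Ω, and that the data are rational. Steps 2 and 3 then take at most M + 1 mixed-integer linear programs per round for one quantity or the ℓ₁ norm, and at most m(M + 1) for the ℓ∞ norm.*

*(e) Hardness. Unless P = NP, no polynomial-time algorithm always returns a design within budget whose width is at most ρ times the optimum, for any finite ρ, even one that depends on the instance. This holds for explicitly listed worlds, binary answers, unit costs, one {0,1}-valued quantity, and no restriction on designs other than the budget.*

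*Proof.* (a) By (1), W(S) > t exactly when some cell of S contains a tuple p with g(p) > t. A tuple lies in one cell of S exactly when S misses D(p).

(b) Apply Lemma 1 to an optimal design T. The resulting proposal is no worse in cost or in score, so it is feasible and optimal too.

(c) The test V(𝒜∖D) ≥ U is equivalent to W(𝒜∖D) > s for the stated s. For V = W such an s exists because W takes finitely many values. For the indicator score, U = 1 until the target is met; in the round where it is met, U = 0 and we take s = −1. By (a), D passes the test exactly when it contains a row of level s. A smallest such D disjoint from S is therefore itself a row of level s, and is smallest among those that S misses.

(d) Let M_a bound the range of h_a on Ω. For k = 0, …, M, maximize g(p) over tuples p of admissible worlds and vectors d ∈ {0,1}^𝒜, subject to

$$|h_a(\omega)-h_a(\omega')|\le M_a d_a\quad(a\in\mathcal A;\ \omega,\omega'\text{ in }p),\qquad d_a=0\quad(a\in S),\qquad \sum_a d_a\le k .$$

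Fix d, with support D. The feasible tuples are those that lie in one cell of 𝒜∖D, so by (1) the value at this d is W(𝒜∖D). By (2), the program with k = M then has value W(S), which gives Step 2. For Step 3, take the least k whose value passes the test, and store the support of a best d.

Swapping the two worlds of a pair preserves feasibility. For one quantity or the ℓ₁ norm, we may therefore drop the absolute values from g, which makes it linear. For the ℓ∞ norm, solve one such program per quantity and keep the best.

(e) We use Cook's theorem [1]: deciding whether a formula in conjunctive normal form is satisfiable is NP-complete. Take a formula on x₁, …, x_n, and view its clauses as nonempty sets of literals. The questions are the 2n literals, each of cost 1, and the budget is n. The worlds are the empty set, the clauses, and the n sets {x_j, ¬x_j}. Put

$$h_a(\omega)=\mathbf 1\{a\in\omega\},\qquad f(\omega)=\mathbf 1\{\omega\neq\emptyset\}.$$

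Only the cell of ∅ can have positive width, and this cell consists of the worlds that S misses. Hence W(S) = 0 if S meets every nonempty world, and W(S) = 1 otherwise. A set of at most n literals meets all the sets {x_j, ¬x_j} exactly when it is a truth assignment. It then meets all the clauses exactly when it satisfies the formula.

If the formula is satisfiable, the optimum is 0, so an algorithm with any finite factor must return a satisfying assignment. Checking its output decides satisfiability. □

The instances in (e) also belong to the class in (d). Use one binary variable per world and require these variables to sum to 1; then f and every h_a are linear.

## 4 Two further hard cases

Theorem 2 does not depend on this section, which shows that hardness requires neither a zero optimum nor a discrete set of worlds.

**Proposition 3 (Positive optimum).** *Let q be a polynomial with nonnegative integer coefficients. Unless P = NP, the budget problem with N listed worlds and M questions cannot be approximated in polynomial time within the factor 2^{q(N+M)}, even when every design has positive width.*

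*Proof.* Add to the instance in Theorem 2(e) one world that answers 0 to every question and has f = δ. Here δ = 2^{−q(N+M)−1}, where N counts the new world, so δ has polynomially many bits. The new world always lies in the cell of ∅. A design within budget now has width δ if it is a satisfying assignment, and width 1 otherwise. Since 2^{q(N+M)}δ < 1, the algorithm must return a satisfying assignment whenever one exists. □

The next proof adapts Natarajan's reduction for sparse solutions of linear systems [12]. It uses the NP-completeness of exact cover by 3-sets [5, problem SP2], which generalizes Karp's three-dimensional matching [4]: given triples from {1, …, 3n}, decide whether n of them cover this set.

**Proposition 4 (Linear questions on a cube).** *Unless P = NP, the budget problem cannot be approximated in polynomial time within any finite factor when Ω is a cube, the quantity and the answers are linear, and all costs are 1.*

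*Proof.* Let Ω = [0,1]^{3n}, let f be the sum of all coordinates, and let B = n. Each triple is a question that reports the sum of its three coordinates. If a design within budget covers all coordinates, its triples are disjoint, so f is the sum of the answers and the width is 0. If it leaves coordinate j uncovered, the origin and the jth unit vector share a cell, and the width is at least 1. An algorithm with a finite factor therefore finds an exact cover whenever one exists. □

## 5 Limitations

The algorithm is exact provided that its subproblems are solved exactly. It may take exponentially many rounds, and we make no claim about its speed in practice. Step 1 is an integer linear program when 𝒴 is given by linear constraints. For norms other than ℓ₁ and ℓ∞, the program in the proof of (d) remains correct, but its objective need not be linear.

We do not treat adaptive policies or the scenario credal sets of [8], under which an answer can increase a width. Whenever (2) fails, part (a) must fail at some level, since every superset of a cover is again a cover.
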